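# Well-Posed Estimation of Symmetric Functional Autoregressive Processes in Reproducing Kernel Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering the transition operators of a functional autoregressive (FAR) process is regarded as an ill-posed problem: the faster the covariance eigenvalues decay, the slower the attainable rate. We show that this relation is reversed for symmetric transition kernels, which need not commute with any covariance operator.

The kernels lie in a nuclear norm ball of a reproducing kernel Hilbert space (RKHS) with eigenvalues of order $k^{-2\alpha}$, $\alpha\ge1$. We observe $T$ curves without error at $n$ well-spread points. The innovations are sub-Gaussian, with covariance comparable to an unknown operator $\mathrm{diag}(\lambda_k)$ in the eigenbasis of the RKHS. The minimax squared $\mathcal L^2$ risk then has exact order
$$n^{-2\alpha}+T^{-\frac{4\alpha+1}{4\alpha+3-\gamma}}.$$
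Here either $\lambda_k=k^{-\beta}$ with any $\beta\ge2\alpha$ and $\gamma=0$, or $\lambda_k=\exp(-\beta k^\gamma)$ with $0<\gamma\le1$ and $\gamma<\alpha-3/4$. Without symmetry, the risk in the second case is at least a power of $1/\log T$. One estimator, built from linear regressions and a convex projection, attains all these rates without knowing $(\lambda_k)$. It applies to any fixed autoregressive order and allows unit roots.

## 1 Introduction

Curves recorded one after another, such as daily load profiles or snapshots of a temperature field, form a functional time series. The basic model for such data is the FAR process of order $D$ (Bosq, 2000),
$$X_t(r)=\sum_{d=1}^D\int_0^1A_d(r,s)X_{t-d}(s)\,ds+\epsilon_t(r).\tag{1}$$
The transition kernels $A_d$ describe how a disturbance of any shape is passed on to later curves. We study their recovery in the $\mathcal L^2$ norm from the measurements $\{X_t(s_i)\}_{t\le T,\,i\le n}$.

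The Yule–Walker equations give the kernels only through the inverse of a compact covariance operator. The problem is therefore treated as ill-posed (Bosq, 2000; Mas, 2007). Caponera and Panaretos (2022) obtain convergence rates for a Tikhonov estimator under a source condition. Mas and Roche (2026) find minimax rates for fully observed curves, but under the prediction loss, which discounts the directions that are hard to recover. For independent, discretely observed curves, prediction rates are given by Wang et al. (2022) and Yan and Yao (2026).

Wang, Zhao, Willett and Yau (2020) aim for an explicit $\mathcal L^2$ rate, from discrete samples, that does not involve the covariance spectrum. They bound the nuclear norm of $A_d$ in an RKHS $\mathcal H$ and state the rate $n^{-2\alpha/(2\alpha+1)}+T^{-2\alpha/(2\alpha+1)}$ for the Sobolev space $W^{\alpha,2}$. Their argument assumes that $\mathbb E\langle v,\epsilon_t\rangle^2\ge\kappa\|v\|^2$ for all $v\in\mathcal H$, and makes a similar assumption on $X_t$. Summing over an orthonormal basis gives $\kappa\dim\mathcal H\le\mathbb E\|\epsilon_t\|^2$. The assumption thus excludes every infinite-dimensional $\mathcal H$, and it remains to decide when such a rate is possible for functional data.

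We show that it is impossible for general kernels, and that a faster rate holds for symmetric kernels, $A_d(r,s)=A_d(s,r)$. Symmetric kernels arise, for example, from diffusion in a heterogeneous medium. Suppose that the innovations are sub-Gaussian with covariance comparable to $\mathrm{diag}(\lambda_k)$ in the eigenbasis of $\mathcal H$. For $\alpha=2$, the part of the minimax risk that depends on $T$ is as follows.

| Innovation spectrum | General kernels (lower bound) | Symmetric kernels (exact order) |
|---|---|---|
| $\lambda_k=k^{-\beta}$, $\beta\ge4$ | $T^{-4/(5+\beta)}$ | $T^{-9/11}$ |
| $\lambda_k=\exp(-\beta k)$ | $(\log T)^{-4}$ | $T^{-9/10}$ |

The reason is that the innovations of an autoregression are both the regression errors and the source of variation in the regressors. The coefficient $A_{jk}$ can therefore be estimated with variance of order $\lambda_j/(T\lambda_k)$. Above the diagonal this ratio is large. Below the diagonal it is at most $1/T$, and faster decay makes it smaller. A symmetric kernel is determined by this favorable half.

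Making this precise is delicate, because the ratio has to be preserved at every frequency. The covariance of $X_t$ need not be comparable to that of $\epsilon_t$. Moreover, the part of $X_t$ that the sampling points miss can be exponentially larger than $\lambda_k^{1/2}$ at the frequencies $k$ being estimated. We absorb that part into a long autoregression and estimate the lags one at a time. This reduces (1) to direct observation of $A_d$ in noise (Theorem 1). Projection onto the nuclear norm ball then gives the upper bound (Theorem 2), which cannot be improved (Theorem 3).

The closest earlier results assume that the transition and covariance operators are diagonal in a common basis, so that the model splits into scalar autoregressions (Álvarez-Liébana et al., 2017; Caponera and Marinucci, 2021). Durastanti and Vidotto (2026) obtain minimax rates in that setting on the sphere and leave off-diagonal interactions open. In finite dimensions, symmetric least squares goes back to Higham (1988), and Baddoo et al. (2023) note its reduced variance; see also Vu et al. (2025). Boullé et al. (2024) use near-symmetry as a substitute for access to the adjoint of an operator. Long autoregressions and extra lags are classical devices (Berk, 1974; Toda and Yamamoto, 1995). The nuclear norm constraint is taken from Wang et al. (2020).

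Section 2 sets out the model, Section 3 gives the estimator and the results, and Section 4 concludes. Proofs are in the Appendix. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $\mathcal L^2$ norm and inner product of functions or kernels. For matrices they are the Frobenius norm and inner product. The operator and Schatten norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{S_q}$.

## 2 Functional Autoregressive Processes with RKHS Kernels

### 2.1 RKHS, operator norms and sampling points

Let $\mathcal H$ have the continuous reproducing kernel $\mathbb K(r,s)=\sum_k\mu_k\phi_k(r)\phi_k(s)$, where $\{\phi_k\}$ is an orthonormal basis of $\mathcal L^2[0,1]$ and $(\mu_k)$ is nonincreasing. Fix a constant $C_0\ge1$.

**Assumption 1.** For some $\alpha\ge1$ and all $k$, $C_0^{-1}k^{-2\alpha}\le\mu_k\le C_0k^{-2\alpha}$.

Functions are identified with their coefficients in $\{\phi_k\}$. A kernel $A$ is identified with its integral operator and with the matrix $A_{jk}=\langle\phi_j,A\phi_k\rangle$. Let $P_k$ be the projection onto the first $k$ coordinates, $P_k^\perp=I-P_k$ and $M=\mathrm{diag}(\mu_k)$. Put
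$$\|A\|_{\mathcal H,q}=\|M^{-1/2}AM^{-1/2}\|_{S_q},\qquad q\in\{1,2\}.$$
For $q=1$ this is the nuclear norm of Wang et al. (2020). For $q=2$ it is the norm of $\mathcal H\otimes\mathcal H$.

The sampling points are fixed, or independent of the process and conditioned on. They enter the upper bounds only through
$$\varrho_n=\sup\{\|f\|:\ \|f\|_{\mathcal H}\le1,\ f(s_1)=\dots=f(s_n)=0\}.$$
We call them *well spread* if $\varrho_n\le C_0n^{-\alpha}$.

For $W^{\alpha,2}$ with integer $\alpha$, Assumption 1 holds and $\varrho_n\le Ch^\alpha$, where $h$ is the length of the longest interval free of sampling points (Narcowich et al., 2005). Equispaced points are thus well spread. For independent uniform points, $\mathbb P(h>x)\le(n+1)(1-x)^n$ gives $\mathbb E\varrho_n^2\le C(\log n/n)^{2\alpha}$.

### 2.2 Assumptions on the process

Let (1) hold for $t=1,\dots,T$. The $\epsilon_t$ are centered, i.i.d. and independent of $X_{1-D},\dots,X_0$.

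**Assumption 2.** There is an operator $\Lambda=\mathrm{diag}(\lambda_k)$, with $C_0\ge\lambda_1\ge\lambda_2\ge\dots>0$, such that:

**a.** For all $v\in\mathcal L^2$, $\ \mathbb E\langle v,\epsilon_t\rangle^2\ge\langle v,\Lambda v\rangle$ and $\mathbb E\exp\langle v,\epsilon_t\rangle\le\exp(C_0\langle v,\Lambda v\rangle/2)$.

**b.** $\lambda_k/\mu_k\le C_0\lambda_j/\mu_j$ whenever $j\le k$.

**c.** $\lambda_k\ge\exp(-C_0k^\theta)$ for some $0<\theta<\alpha-3/4$.

Part **a** is a link condition of the kind used in functional regression (Cardot and Johannes, 2010). It holds for Gaussian noise with covariance $\Lambda^{1/2}B\Lambda^{1/2}$, for any $I\preceq B\preceq C_0I$. The lower bound assumed by Wang et al. (2020) corresponds to a constant sequence $(\lambda_k)$.

Part **b** says that $\lambda_k$ decays at least as fast as $\mu_k$. It makes the series $\epsilon_t(s)=\sum_k\langle\epsilon_t,\phi_k\rangle\phi_k(s)$ converge in mean square, and this defines the measurements even if $\epsilon_t\notin\mathcal H$. It also bounds the effective ranks:
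$$r_k:=\sum_{j\ge k}\lambda_j/\lambda_k\le Ck.\tag{2}$$
Part **c** permits every polynomial decay, and exponential decay when $\alpha>7/4$.

**Assumption 3.** For a given $q\in\{1,2\}$ and $\tau>0$, $\max_d\|A_d\|_{\mathcal H,q}\le\tau$. Also, $\mathbb E\|X_t\|^2\le C_0T^{C_0}$ for $1-D\le t\le T$.

The growth condition replaces stationarity and allows unit roots. Symmetry is not built into the assumptions. We measure its failure by
$$\delta=\max_d\|A_d-A_d^\top\|.$$
Unless stated otherwise, constants $C,c>0$ depend only on $\alpha,\theta,D,\tau$ and $C_0$.

## 3 Estimation Methodology and Main Results

### 3.1 Estimation by regression, reflection and projection

For a matrix $F$, extended by zeros, let $\mathrm{low}(F)$ keep the entries $F_{jk}$ with $j\ge k$. Let $\mathrm{sym}(F)$ be the symmetric matrix that agrees with $F$ on those entries. Set
$$N=\max\{k:\mu_k\ge4\varrho_n^2\},\qquad m=\min\{N,\lceil T^{1/(4\alpha)}\rceil\},\qquad p=\lceil T^{(4\alpha-3)/(16\alpha)}\rceil,$$
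and $\mathcal T=\{p+D+1,\dots,T\}$. If $N$ does not exist or $\mathcal T$ is empty, all estimators are set to zero.

*Coefficients from samples.* Let $I_nf$ be the interpolant of $f(s_1),\dots,f(s_n)$ with smallest $\mathcal H$ norm. Define
$$Q=(P_NI_nP_N)^{-1}P_NI_n,\qquad Y_t=QX_t\in\mathbb R^N,\qquad y_t=P_mY_t\in\mathbb R^m.$$
The inverse is taken on the first $N$ coordinates and exists by Lemma 1.

*Regression and reflection.* For $d=1,\dots,D$ in turn, let $z_t$ stack $y_{t-d-1},\dots,y_{t-d-p}$ and solve
$$(\widehat B_d,\widehat\Theta_d)\in\arg\min_{B,\Theta}\ \sum_{t\in\mathcal T}\Big\|Y_t-\sum_{l<d}\widetilde A_ly_{t-l}-By_{t-d}-\Theta z_t\Big\|^2+2^{-p}\|\Theta\|^2.\tag{3}$$
Then put $\widetilde A_d=\mathrm{sym}(\widehat B_d)$.

*Projection.* The final estimator is
$$\widehat A_d=\arg\min\{\|A-\widetilde A_d\|:\ \|A\|_{\mathcal H,q}\le\tau\}.\tag{4}$$
Replacing $A$ by $P_NAP_N$ increases neither norm in (4), so this is a convex problem over $N\times N$ matrices. No step uses $(\lambda_k)$ or $\theta$.

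### 3.2 Consistency and rates

The first result states in what sense the symmetric problem is well posed.

**Theorem 1.** Suppose Assumptions 1–3 hold. There are centered random matrices $\Xi_1,\dots,\Xi_D$ and an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le C(T^{-1}+\varrho_n^2)$ such that
$$\mathbb E\big[\|\widetilde A_d-A_d-\Xi_d\|^2\,\mathbf 1_{\mathcal E}\big]\le C(T^{-1}+\varrho_n^2+\delta^2).\tag{5}$$
For every fixed $F\in\mathcal L^2([0,1]^2)$,
$$\mathbb E\langle F,\Xi_d\rangle^2\le\frac CT\sum_{j,k}\frac{\lambda_{j\vee k}}{\lambda_{j\wedge k}}F_{jk}^2\le\frac CT\|F\|^2.\tag{6}$$

For symmetric kernels, then, $\widetilde A_d$ equals $A_d$ plus noise that is dominated in covariance by white noise of level $T^{-1/2}$, up to a small remainder. In particular, every bounded linear functional of $A_d$ is estimated at the rate $T^{-1/2}+\varrho_n$, with no smoothness condition on the functional.

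From now on, let $\nu=4\alpha+1$ if $q=1$ and $\nu=4\alpha$ if $q=2$.

**Theorem 2.** Suppose Assumptions 1–3 hold and $r_k\le C_1k^{1-\gamma}$ for all $k$, where $0\le\gamma\le1$. Then, with $C$ depending also on $C_1$,
$$\sum_{d=1}^D\mathbb E\|\widehat A_d-A_d\|^2\le C\Big(\varrho_n^2+T^{-\frac{\nu}{\nu+2-\gamma}}+\delta^2\Big).$$

By (2), the choice $\gamma=0$ is always allowed. In particular, take symmetric kernels in a nuclear norm ball of $W^{\alpha,2}$ and the uniform random design of Wang et al. (2020). Under Assumptions 2 and 3, the risk is at most of order
$$(\log n/n)^{2\alpha}+T^{-(4\alpha+1)/(4\alpha+3)}.$$
Both terms are polynomially smaller than those stated there.

### 3.3 Lower bounds

Consider the two scales
$$\lambda_k=k^{-\beta}\quad(\beta\ge2\alpha,\ \gamma:=0),\qquad\qquad\lambda_k=\exp(-\beta k^\gamma)\quad(\beta>0,\ 0<\gamma\le1).\tag{7}$$
In both, $r_k\le Ck^{1-\gamma}$. Put $\iota_T=T^{-2\alpha/(2\alpha+\beta+1)}$ in the first case and $\iota_T=(\log T)^{-2\alpha/\gamma}$ in the second. These are the ill-posed rates familiar from functional linear regression (Hall and Horowitz, 2007; Cardot and Johannes, 2010).

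Take a stationary FAR(1) process with $\epsilon_t\sim N(0,\Lambda)$. For $\delta\in[0,\infty]$, define
$$\mathcal R(\delta)=\inf_{\widehat A}\ \sup\big\{\mathbb E\|\widehat A-A\|^2:\ \|A\|_{\mathcal H,q}\le\tau,\ \|A\|_{\rm op}\le\tfrac12,\ \|A-A^\top\|\le\delta\big\}.$$
The estimator may use $\Lambda$ as well as the measurements. Constants in this subsection may depend on $\beta$ and $\gamma$.

**Theorem 3.** Under Assumption 1 and (7), for any $n$ sampling points and any $T\ge2$,
$$\mathcal R(\delta)\ge c\Big(n^{-2\alpha}+T^{-\frac{\nu}{\nu+2-\gamma}}+\min\{\delta^2,\iota_T\}\Big).$$

Setting $A_2=\dots=A_D=0$ extends the bound to any order. Taking $\delta=\infty$ shows that a rate free of the covariance spectrum is impossible for general kernels. When $\gamma<\alpha-3/4$, the processes above satisfy Assumptions 2 and 3, so Theorems 2 and 3 combine as follows.

**Corollary 1.** Suppose Assumption 1 and (7) hold, $\gamma<\alpha-3/4$, and the points are well spread. If $\delta^2\le\iota_T$, then
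$$\mathcal R(\delta)\asymp n^{-2\alpha}+T^{-\frac{\nu}{\nu+2-\gamma}}+\delta^2,$$
and the estimator (4) attains this order.

For $q=2$ and $\gamma=0$, the middle term is $T^{-2\alpha/(2\alpha+1)}$, the rate in $T$ stated by Wang et al. (2020). That rate is thus the correct one for symmetric kernels in the larger Hilbert–Schmidt ball. The nuclear norm constraint gains a further power of $T$.

### 3.4 Fully observed curves without the link condition

The benefit of symmetry does not depend on Assumption 2. For fully observed curves it can be seen without any preferred basis.

**Proposition 1.** Let $X_0,\dots,X_T$ be a stationary FAR(1) process with covariance $\Sigma\ne0$ of finite trace and a symmetric $\mathcal L^2$ kernel $A$, where $\|A\|_{\rm op}\le a<1$. Suppose $\mathbb E\langle v,\epsilon_t\rangle^4\le\kappa(\mathbb E\langle v,\epsilon_t\rangle^2)^2$ for all $v$. For $0<\omega\le\|\Sigma\|_{\rm op}$, put $\Sigma_\omega=\Sigma+\omega I$ and $\mathcal N=\mathrm{tr}(\Sigma\Sigma_\omega^{-1})$. Let $\check A$ minimize
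$$\frac1T\sum_{t=1}^T\|X_t-BX_{t-1}\|^2+\omega\|B\|^2$$
over symmetric $B$. With probability at least $1-C_{a,\kappa}\mathcal N^2\log(2\,\mathrm{tr}\Sigma/\omega)/T$,
$$\|\check A-A\|\le2\zeta+2\omega\|A\Sigma_\omega^{-1}\|,\qquad\text{where }\ \mathbb E\zeta^2\le\mathcal N^2/T.$$

The second term is the usual ridge bias, but the variance bound has no factor $1/\omega$. For example, suppose the eigenvalues of $\Sigma$ decay exponentially and $A=B\Sigma^s$ with $\|B\|<\infty$ and $0<s\le1$. Then $\omega=T^{-1/(2s)}$ gives $\|\check A-A\|^2=O_p(\log^2T/T)$.

## 4 Conclusion

Under a link condition on the innovations, the ill-posedness of functional autoregression comes from the entries above the diagonal of the transition kernels, and symmetry removes it. For symmetric kernels we obtained the exact minimax rate in both $n$ and $T$, and this rate improves as the innovation spectrum decays faster.

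Three restrictions remain. The measurements are exact, and errors of fixed size would hide the frequencies at which $\lambda_k$ is very small. The condition $\theta<\alpha-3/4$ limits the number of lags needed in (3), and we do not know how far it can be relaxed. For random designs, our upper and lower bounds in $n$ differ by a logarithmic factor.

## Appendix

Appendix A treats the effect of sampling. Appendices B–D prove Theorems 1–3, and Appendix E proves Proposition 1.

## A Results related to discrete sampling

Put $\eta=T^{-1/2}+\varrho_n$ and $T'=|\mathcal T|$. If $\eta$ exceeds a fixed small constant, Theorem 1 holds with $\mathcal E=\emptyset$ and $\Xi_d=0$, and Theorem 2 holds because its loss is bounded. In Appendices A–C we may therefore take $\eta$ as small as needed. Then $T'\ge T/2$, $p\ge D+\log T$, and
$$\mu_N\le C\varrho_n^2,\qquad\mu_m\le C\eta,\qquad m^4+m^3p^4\le CT,\qquad 2^{-p}T^{C_0}/\lambda_m\le1/T.\tag{8}$$
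The last inequality follows from Assumption 2c, since $m^\theta\le CT^{\theta/(4\alpha)}$ and $p\ge T^{(\alpha-3/4)/(4\alpha)}$.

We say that a random vector $\xi$ has *proxy* $S$ if $\mathbb E\exp\langle v,\xi\rangle\le\exp(\langle v,Sv\rangle/2)$ for all $v$. Its covariance is then at most $S$, and Minkowski's inequality gives $\mathbb E\|\xi\|^8\le C(\mathrm{tr}\,S)^4$. Write
$$\Lambda_k=\mathrm{diag}(\lambda_1,\dots,\lambda_k),\qquad\Omega=\mathrm{diag}(\lambda_{j\wedge m})_{j\le N}.$$

**Lemma 1.** The map $Q$ is well defined. It equals $P_N+G$, where $G=QP_N^\perp$ satisfies
$$\|GM^{1/2}\|_{\rm op}^2\le\mu_N,\qquad\|G\Lambda^{1/2}\|_{\rm op}^2\le C_0\lambda_N.$$
The vector $e_t=Q\epsilon_t$ has covariance at least $\Lambda_N$ and proxy $C\Lambda_N$.

*Proof.* The map $I_n$ is an orthogonal projection in $\mathcal H$, and $f-I_nf$ vanishes at the sampling points. Hence $\|f-I_nf\|\le\varrho_n\|f\|_{\mathcal H}$. If $f=P_Nf$, the right side is at most $\varrho_n\mu_N^{-1/2}\|f\|\le\|f\|/2$. So $P_NI_nP_N$ has an inverse of norm at most 2, and $QP_N=P_N$.

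If $f=P_N^\perp f$, then $\|Qf\|\le2\|P_N(I_nf-f)\|\le2\varrho_n\|f\|_{\mathcal H}$. This is the first bound. The second follows from it and Assumption 2b. Finally,
$$(Q\Lambda^{1/2})(Q\Lambda^{1/2})^\top=\Lambda_N+(G\Lambda^{1/2})(G\Lambda^{1/2})^\top$$
lies between $\Lambda_N$ and $C\Lambda_N$. Apply Assumption 2a to $QP_k\epsilon_t$ and let $k\to\infty$. ∎

The next lemma shows that the unobserved part of the process can be traded for lags. The error is small even after division by the innovation standard deviations.

**Lemma 2.** There are deterministic $N\times m$ matrices $B_1,\dots,B_p$ such that, for $p<t\le T$,
$$Y_t=\sum_{l=1}^pB_ly_{t-l}+w_t,\qquad w_t=e_t+v_t,\qquad\mathbb E\|\Omega^{-1/2}v_t\|^2\le C\eta^2.$$
Moreover, $\|B_l\|\le C2^{-l}$, and $\|B_d-A_dP_m\|\le C\eta$ for $d\le D$.

*Proof.* **Step 1.** Let $R=I-P_mQ=P_m^\perp-P_mG$. Since $X_t=y_t+RX_t$, model (1) gives
$$X_t-\sum_dRA_dX_{t-d}=y_t+R\epsilon_t.\tag{9}$$
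Put $a_d=M^{-1/2}A_dM^{-1/2}$, $a(z)=\sum_da_dz^d$ and $W=M^{1/2}RM^{1/2}$. Then $\|a_d\|\le\tau$ and $\|W\|_{\rm op}\le\mu_m+C\mu_N^{1/2}\le C\eta$. For small $\eta$, the function
$$h(z)=a(z)(I-Wa(z))^{-1}=\sum_{l\ge1}h_lz^l$$
is analytic on $|z|\le2$ and satisfies $\|h(z)-a(z)\|\le C\eta$ there. Cauchy's estimates give $\|h_l\|\le C2^{-l}$ and $\|h_d-a_d\|\le C\eta$.

Set $H_l=QM^{1/2}h_lM^{1/2}$ and $B_l=H_lP_m$. The bounds on $B_l$ follow because $\|(Q-I)M^{1/2}\|_{\rm op}\le2\mu_N^{1/2}$.

**Step 2.** Comparing coefficients in $h(I-Wa)=a$ yields
$$H_k-\sum_{l<k}H_lRA_{k-l}=QA_k,$$
where $A_k=0$ for $k>D$. Apply $H_l$ to (9) at time $t-l$ and sum over $l\le p$. Since $\sum_dQA_dX_{t-d}=Y_t-e_t$, we obtain the stated representation with
$$v_t=\sum_{l\le p}H_lR\epsilon_{t-l}+\sum_{l,d:\ l\le p<l+d}H_lRA_dX_{t-l-d}.$$

**Step 3.** By Assumption 3 and (8), the second sum contributes at most $C4^{-p}T^{C_0}/\lambda_m\le C/T$ to $\mathbb E\|\Omega^{-1/2}v_t\|^2$. For the first sum, Lemma 1 and Assumption 2b give
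$$\|\Omega^{-1/2}QM^{1/2}\|_{\rm op}^2\le C\mu_m/\lambda_m,\qquad\|M^{1/2}R\Lambda^{1/2}\|_{\rm op}^2\le C(\mu_m\lambda_m+\lambda_N).$$
Its terms are independent and centered, so it contributes at most
$$C\sum_l\|h_l\|^2\,(\mu_m^2+\mu_m\lambda_N/\lambda_m)\le C(\mu_m^2+\mu_N)\le C\eta^2.\qquad∎$$

## B Proof of Theorem 1

We use two martingale inequalities. The first is a consequence of Burkholder's inequality: martingale differences $U_1,\dots,U_k$ in a Hilbert space satisfy $\mathbb E\|\sum_tU_t\|^4\le Ck^2\max_t\mathbb E\|U_t\|^4$.

The second is Theorem 1 of Abbasi-Yadkori et al. (2011). Let $\mathbf z$ have predictable rows, and let $\zeta=(\zeta_t)$ be adapted and conditionally sub-Gaussian with proxy $\sigma^2$. For $\omega,x>0$, with probability at least $1-\exp(-x)$,
$$\zeta^\top\mathbf z(\mathbf z^\top\mathbf z+\omega I)^{-1}\mathbf z^\top\zeta\le\sigma^2\{\log\det(I+\mathbf z^\top\mathbf z/\omega)+2x\}.\tag{10}$$

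For $N\times m$ matrices define $\|F\|_\lambda=\|\Omega^{-1/2}F\Lambda_m^{1/2}\|$. The weight of $F_{jk}^2$ in this norm is $\lambda_k/\lambda_{j\wedge m}$, which is at least one for $j\ge k$ and at most one for $j<k$. Therefore
$$\|\mathrm{sym}(F)\|\le\sqrt2\|F\|_\lambda,\qquad\|F\|_\lambda\le\|\mathrm{low}(F)\|_\lambda+\|F\|.\tag{11}$$
We also have $\|FP_mF'\|_\lambda\le\|F\|_\lambda\|F'\|_\lambda$.

Let $\xi_t=\Omega^{-1/2}e_t$. By Lemma 1 and (2), it has the proxy $C\Omega^{-1}\Lambda_N$, whose norm is at most $C$ and whose trace is at most $Cm$. The covariance $V$ of $P_m\xi_t$ satisfies $I\preceq V\preceq CI$. Define
$$f_t=\Lambda_m^{-1/2}V^{-1}P_m\xi_t,\qquad Z_d=\frac1{T'}\sum_{t\in\mathcal T}e_tf_{t-d}^\top,\qquad\Xi_d=\mathrm{sym}(Z_d).\tag{12}$$
Note that $f_t$ has proxy $C\Lambda_m^{-1}$.

For a sequence $U=(U_t)_{t\in\mathcal T}$, let $\mathcal B_d(U)$ be the coefficient $B$ obtained from the regression (3) with response $U_t$.

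**Lemma 3.** There are random variables $\chi\ge0$ and $\rho\ge\eta+\chi^2$, and an event $\mathcal E$, such that $\mathbb P(\mathcal E^c)+\mathbb E[\rho^2\mathbf 1_{\mathcal E}]\le C\eta^2$. On $\mathcal E$ we have $\rho\le1$, each $\mathcal B_d$ is uniquely defined, and
$$\|Z_d\|_\lambda\le\chi,\qquad\|\mathcal B_d(w)-Z_d\|_\lambda\le C\rho,$$
$$\|\mathcal B_d(w_{\cdot-l})\|_\lambda\le C(\chi+\rho)\quad(1\le l<d),\qquad\|\mathcal B_d(\Theta z)\|_\lambda\le C\rho\|\Theta\|\quad\text{for all }\Theta.$$

*Proof.* **Step 1.** Bold letters denote matrices with rows indexed by $t\in\mathcal T$. In particular, $\boldsymbol\xi_l$ has rows $\xi_{t-l}^\top$. For a given $d$, let
$$\Pi_d=\mathbf z(\mathbf z^\top\mathbf z+2^{-p}I)^{-1}\mathbf z^\top,\qquad[U,U']=\frac{\mathbf U^\top(I-\Pi_d)\mathbf U'}{T'},\qquad|U|^2=\mathrm{tr}[U,U].$$
Minimizing first over $\Theta$ shows that
$$\mathcal B_d(U)=[U,y_{\cdot-d}]\,[y_{\cdot-d},y_{\cdot-d}]^{-1}$$
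whenever the inverse exists. We have $0\preceq\Pi_d\preceq I$ and $\mathbf z^\top(I-\Pi_d)\mathbf z\preceq2^{-p}I$. Hence
$$|U|^2\le\frac1{T'}\sum_t\|U_t\|^2,\qquad|\Theta z|^2\le2^{-p}\|\Theta\|^2,\qquad\|[U,U']\|\le|U|\,\|[U',U']\|_{\rm op}^{1/2}.\tag{13}$$

**Step 2.** With maxima over $1\le d\le D$ and $0\le l\le d$, put
$$\chi=\max\frac{\|\boldsymbol\xi_l^\top\boldsymbol\xi_d-\mathbb E\,\boldsymbol\xi_l^\top\boldsymbol\xi_d\|}{T'},\qquad\psi=\max\frac{\|\Pi_d^{1/2}\boldsymbol\xi_l\|\,\|\Pi_d^{1/2}\boldsymbol\xi_dP_m\|_{\rm op}}{T'},$$
$$\rho=\eta+\chi^2+\psi+\Big(\frac1{T'}\sum_{t=p+1}^T\|\Omega^{-1/2}v_t\|^2\Big)^{1/2}.$$
Burkholder's inequality and (8) give $\mathbb E\chi^4\le Cm^4/T^2\le C/T$.

Let $\mathcal E_0=\{\sum_{t=1}^T\|y_t\|^2\le T^{C_0+2}\}$. Since $Y_t=\sum_dQA_dX_{t-d}+e_t$, we have $\mathbb E\|y_t\|^2\le CT^{C_0}$, and so $\mathbb P(\mathcal E_0^c)\le C/T$. The matrix $\mathbf z$ has $mp$ columns, so $\log\det(I+2^p\mathbf z^\top\mathbf z)\le Cmp^2$ on $\mathcal E_0$.

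For $l\le d$, the vector $z_t$ is determined before time $t-l$. Thus (10) applies to $\zeta_t=\langle u,\xi_{t-l}\rangle$ for any fixed $u$. Applying it to each coordinate and using Minkowski's inequality gives
$$\mathbb E\big[\|\Pi_d^{1/2}\boldsymbol\xi_l\|^4\mathbf 1_{\mathcal E_0}\big]\le C(m\cdot mp^2)^2.$$
A union bound over a $\frac12$-net of the unit sphere of $\mathbb R^m$, of size at most $5^m$, gives
$$\mathbb E\big[\|\Pi_d^{1/2}\boldsymbol\xi_dP_m\|_{\rm op}^4\mathbf 1_{\mathcal E_0}\big]\le C(mp^2)^2.$$
By Cauchy–Schwarz, $\mathbb E[\psi^2\mathbf 1_{\mathcal E_0}]\le Cm^3p^4/T^2\le C/T$.

Together with Lemma 2, these bounds give $\mathbb E[\rho^2\mathbf 1_{\mathcal E_0}]\le C\eta^2$. Take $\mathcal E=\mathcal E_0\cap\{\rho\le c_0\}$ for a small constant $c_0$. Markov's inequality yields $\mathbb P(\mathcal E^c)\le C\eta^2$.

**Step 3.** Work on $\mathcal E$ and let $\bar y_t=\Lambda_m^{-1/2}y_{t-d}$. By Lemma 2, (8) and (13), we can write $\bar y_t=P_m\xi_{t-d}+g_t$ with $|g|\le C\rho$. Also $\|[\xi_{\cdot-l},\xi_{\cdot-l}]\|_{\rm op}\le C$ for $1\le l\le d$, by the definition of $\chi$.

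For $l=0$ the same bound requires $\boldsymbol\xi_0^\top\boldsymbol\xi_0$. We therefore include the pair $l=d=0$ in the maximum defining $\chi$, which leaves Step 2 unchanged. Expanding the brackets and using (13), we get for $0\le l<d$
$$\|[\bar y,\bar y]-V\|_{\rm op}\le\chi+C\rho,\qquad\big\|[\xi_{\cdot-l},\bar y]-\boldsymbol\xi_l^\top\boldsymbol\xi_dP_m/T'\big\|\le C\rho.$$
For small $c_0$, it follows that $I/2\preceq[\bar y,\bar y]\preceq CI$. Now
$$\Omega^{-1/2}\mathcal B_d(U)\Lambda_m^{1/2}=[\Omega^{-1/2}U,\bar y]\,[\bar y,\bar y]^{-1},$$
so $\|\mathcal B_d(U)\|_\lambda\le C|\Omega^{-1/2}U|$. This proves the bound for $\Theta z$, and it shows that $v$ contributes at most $C\rho$. Consequently, for $0\le l<d$,
$$\big\|\Omega^{-1/2}\mathcal B_d(w_{\cdot-l})\Lambda_m^{1/2}-\boldsymbol\xi_l^\top\boldsymbol\xi_dP_mV^{-1}/T'\big\|\le C\rho+C\chi(\chi+\rho)\le C\rho.$$
The subtracted matrix has norm at most $\chi$. For $l=0$ it equals $\Omega^{-1/2}Z_d\Lambda_m^{1/2}$. ∎

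*Proof of Theorem 1.* **Step 1.** Since $e_t$ and $f_{t-d}$ are independent, every fixed $N\times m$ matrix $F$ satisfies
$$\mathbb E\langle F,e_tf_{t-d}^\top\rangle^2\le C\sum_{j,k}F_{jk}^2\,\lambda_j/\lambda_k.\tag{14}$$
The summands of $Z_d$ are martingale differences. Moreover, $\langle F,\Xi_d\rangle=\langle F',Z_d\rangle$, where $F'$ is lower triangular with $F'_{kk}=F_{kk}$ and $F'_{jk}=F_{jk}+F_{kj}$ for $j>k$. This proves (6).

By (2), $\sum_j\lambda_{j\vee k}/\lambda_{j\wedge k}\le k+r_k\le C/\mu_k$. Applying (6) to each entry of $\Xi_lP_mA_d$ therefore gives
$$\mathbb E\|\Xi_lP_mA_d\|^2\le C\|M^{-1/2}A_d\|^2/T\le C/T.$$
Define
$$\rho'=\rho+\delta+\sum_{l,d\le D}\|\Xi_lP_mA_d\|.$$
Then $\mathbb E[\rho'^2\mathbf 1_{\mathcal E}]\le C(\eta^2+\delta^2)$. On $\mathcal E$ we have $\|\Xi_l\|\le\sqrt2\chi\le C$, and hence $\rho'\le C$. It remains to show that, on $\mathcal E$,
$$\|\widetilde A_d-A_d-\Xi_d\|\le C\rho'.\tag{15}$$

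**Step 2.** Define recursively
$$B_d'=B_d+\sum_{l<d}\Delta_lP_mB_{d-l},\qquad\Delta_d=B_d'-\widetilde A_dP_m.$$
Lemma 2 gives $P_mw_t=y_t-\sum_kP_mB_ky_{t-k}$. Comparing the coefficients of each $y_{t-k}$, with $B_k=0$ for $k>p$, we find
$$Y_t-\sum_{l<d}\widetilde A_ly_{t-l}=w_t+\sum_{l<d}\Delta_lP_mw_{t-l}+\sum_{k\ge d}\Big(B_k+\sum_{l<d}\Delta_lP_mB_{k-l}\Big)y_{t-k}.$$
The last sum equals $B_d'y_{t-d}+\Theta_dz_t$, where $\|\Theta_d\|\le C(1+\sum_{l<d}\|\Delta_l\|)$. Therefore
$$E_d:=\widehat B_d-B_d'=\mathcal B_d(w)+\sum_{l<d}\Delta_lP_m\mathcal B_d(w_{\cdot-l})+\mathcal B_d(\Theta_dz).\tag{16}$$
This identity is algebraic, so it does not matter that the $\Delta_l$ depend on the data.

**Step 3.** We prove (15) by induction on $d$, together with
$$\|\Delta_d+\Xi_dP_m\|\le C\rho',\qquad\|\Delta_d\|_\lambda\le C(\chi+\rho').\tag{17}$$
Assume (17) for all smaller indices; for $d=1$ nothing is assumed. Then $\|\Theta_d\|\le C$, so (16) and Lemma 3 give
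$$\|E_d-Z_d\|_\lambda\le C\rho+C(\chi+\rho')(\chi+\rho)\le C\rho'.$$
For $l<d$ and $k=d-l$, write
$$\Delta_lP_mB_k=(\Delta_l+\Xi_lP_m)P_mB_k-\Xi_lP_m(B_k-A_kP_m)-\Xi_lP_mA_kP_m.$$
Each term has norm at most $C\rho'$. Hence $\|B_d'-A_dP_m\|\le C\rho'$.

Next, $\|\mathrm{sym}(A_d)-A_d\|\le\delta$ and
$$\|\mathrm{sym}(A_dP_m^\perp)\|\le\sqrt2\|P_m^\perp A_dP_m^\perp\|\le C\mu_m.$$
It follows that $\|\mathrm{sym}(B_d')-A_d\|\le C\rho'$. Since
$$\widetilde A_d=\mathrm{sym}(B_d')+\Xi_d+\mathrm{sym}(E_d-Z_d),$$
the first inequality in (11) now gives (15).

The first part of (17) follows from the identity
$$\Delta_d+\Xi_dP_m=(B_d'-A_dP_m)-(\widetilde A_d-A_d-\Xi_d)P_m.$$
Finally, reflection leaves the lower triangle unchanged, so $\mathrm{low}(\Delta_d)=-\mathrm{low}(E_d)$. By (11),
$$\|\Delta_d\|_\lambda\le\|E_d\|_\lambda+\|\Delta_d\|\le C(\chi+\rho').$$
This completes the induction and proves (5). ∎

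## C Proof of Theorem 2

Fix $d$ and write $\Xi=\Xi_d$. For $J=1,2,4,\dots$ and a matrix $F$, let $F^J$ keep the entries with $J\le j\wedge k<2J$.

**Lemma 4.** Under the conditions of Theorem 2,
$$\mathbb E\|\Xi^J\|^2\le CJ^{2-\gamma}/T,\qquad\mathbb E\|\Xi^J\|_{S_4}^4\le CJ^{3-2\gamma}/T^2.$$

*Proof.* We may assume $J\le m$, since otherwise $\Xi^J=0$. Let $\bar r=\max_{J\le k<2J}r_k\le CJ^{1-\gamma}$. Applying (6) entry by entry gives $\mathbb E\|\Xi^J\|^2\le CJ\bar r/T$, which is the first claim.

Let $U_t=\mathrm{low}(e_tf_{t-d}^\top)^J$ and $L=\sum_{t\in\mathcal T}U_t/T'$. Then $\Xi^J=L+L^\top-\mathrm{diag}(L)$, so $\|\Xi^J\|_{S_4}\le3\|L\|_{S_4}$.

Split $\mathcal T$ according to the parity of $\lfloor t/d\rfloor$. Within each part the pairs $\{t,t-d\}$ are disjoint, so the $U_t$ are independent centered copies of one matrix $U$. Expanding the trace for the sum over one part gives
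$$\mathbb E\Big\|\sum_tU_t\Big\|_{S_4}^4\le T\,\mathbb E\|U\|^4+T^2\big(\|\mathbb EUU^\top\|^2+2\|\mathbb EU^\top U\|^2\big).$$
Here the crossing terms are bounded using $\mathrm{tr}\{(U_sU_t^\top)^2\}\le\mathrm{tr}(U_s^\top U_sU_t^\top U_t)$.

Minkowski's inequality gives $\mathbb E\|U\|^4\le C(J\bar r)^2$. In what follows, $k$ and $k'$ range over $[J,2J)$. Applying (14) to matrices with a single nonzero row or column gives
$$\mathbb EU^\top U\preceq C\,\mathrm{diag}_k(r_k),\qquad\mathbb EUU^\top\preceq C\,\mathrm{diag}_j\Big(\sum_{k\le j}\lambda_j/\lambda_k\Big).$$
The first diagonal matrix has squared norm at most $J\bar r^2$. The squared norm of the second is at most
$$2\sum_{k\le k'}\sum_{j\ge k'}\frac{\lambda_j^2}{\lambda_k\lambda_{k'}}\le2\sum_{k\le k'}\frac{\lambda_{k'}}{\lambda_k}\,r_{k'}\le2J\bar r^2.$$
Since $J\le T$, we conclude that $\mathbb E\|L\|_{S_4}^4\le CJ\bar r^2/T^2$. ∎

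*Proof of Theorem 2.* **Step 1.** Let $F=\widehat A_d-A_d$. The constraint set in (4) is closed and convex and contains $A_d$. Hence
$$\|F\|^2\le\langle F,\widetilde A_d-A_d\rangle\le\sum_J\langle F^J,\Xi^J\rangle+\tfrac14\|F\|^2+\|\widetilde A_d-A_d-\Xi\|^2.\tag{18}$$
Since $F^J=P_{J-1}^\perp FP_{J-1}^\perp-P_{2J-1}^\perp FP_{2J-1}^\perp$, we also have $\|F^J\|_{S_q}\le4\tau\mu_J$.

**Step 2.** We bound $\langle F^J,\Xi^J\rangle$ by $\frac14\|F^J\|^2+b_J$ for suitable $b_J\ge0$. Put $J_*=T^{1/(\nu+2-\gamma)}$.

For $J\le J_*$, take $b_J=\|\Xi^J\|^2$. By Lemma 4, these terms have total expectation at most $CJ_*^{2-\gamma}/T=CJ_*^{-\nu}$.

For $J>J_*$ and $q=1$, Hölder's and Young's inequalities give
$$\langle F^J,\Xi^J\rangle\le\|F^J\|^{1/2}\|F^J\|_{S_1}^{1/2}\|\Xi^J\|_{S_4}\le\tfrac14\|F^J\|^2+C\big(\mu_J^2\|\Xi^J\|_{S_4}^4\big)^{1/3}.$$
Take $b_J$ to be the last term. Then $\mathbb Eb_J\le C(J^{3-2\gamma-4\alpha}/T^2)^{1/3}$.

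For $J>J_*$ and $q=2$, take $b_J=4\tau\mu_J\|\Xi^J\|$. Then $\mathbb Eb_J\le C(J^{2-\gamma-4\alpha}/T)^{1/2}$.

In both cases the exponent of $J$ is negative, and the bound equals $CJ_*^{-\nu}$ at $J=J_*$. Summing over dyadic $J$ gives $\sum_J\mathbb Eb_J\le CJ_*^{-\nu}$.

**Step 3.** Since $\sum_J\|F^J\|^2=\|F\|^2$, inequality (18) becomes
$$\tfrac12\|F\|^2\le\sum_Jb_J+\|\widetilde A_d-A_d-\Xi\|^2.$$
Take expectations on $\mathcal E$ and use (5). On $\mathcal E^c$, use $\|F\|\le2\tau\mu_1$ and $\mathbb P(\mathcal E^c)\le C\eta^2$. ∎

## D Proof of Theorem 3

It suffices to prove the bound for each of the three terms separately. We use Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12). Let the parameters be $\sum_{l=1}^L\pm F_l$, where the $F_l$ are orthogonal and $\|F_l\|\ge u$. If the Kullback–Leibler divergence between any two laws that differ in one sign is at most 1, then the minimax squared risk is at least $cLu^2$.

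**Step 1.** Let $A$ and $A'$ be supported on finitely many coordinates. Suppose that $\bar A=\Lambda^{-1/2}A\Lambda^{1/2}$ and the corresponding $\bar A'$ have operator norm at most $1/2$.

After rescaling by $\Lambda^{-1/2}$, these coordinates form a vector autoregression with coefficient $\bar A$ and standard normal innovations. The other coordinates are independent noise. The stationary covariance $\sum_{h\ge0}\bar A^h(\bar A^h)^\top$ lies between $I$ and $4I/3$, and it differs from its counterpart for $A'$ by at most $C\|\bar A-\bar A'\|$ in Frobenius norm.

The initial law and each transition thus contribute at most $C\|\bar A-\bar A'\|^2$ to the divergence. Even for fully observed curves,
$$\mathrm{KL}(\mathbb P_A,\mathbb P_{A'})\le CT\|\bar A-\bar A'\|^2.\tag{19}$$

**Step 2.** We prove the term in $T$. Let $J=\lceil T^{1/(\nu+2-\gamma)}\rceil$ and $b=\lceil J^{1-\gamma}\rceil$. Choose $\lfloor J/b\rfloor$ disjoint blocks of $b$ consecutive indices in $(J,2J]$. Under (7), $\lambda_k$ varies by at most a constant factor within a block.

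Let $A$ be symmetric and block diagonal, with entries $\pm u$ in these blocks, where $u=c_1T^{-1/2}$. There are at least $Jb/4$ free signs. Each block has Frobenius norm $ub$ and nuclear norm at most $ub^{3/2}$. Thus $\|A\|_{S_q}\le uJ^{1/q}b^{1/2}$, and
$$\|A\|_{\mathcal H,q}\le\mu_{2J}^{-1}\|A\|_{S_q}\le CuJ^{(\nu+2-\gamma)/2}\le Cc_1.$$
Also $\|A\|_{\rm op}+\|\bar A\|_{\rm op}\le Cub\le Cc_1$. For small $c_1$, all these kernels are admissible, and (19) is at most 1 for neighboring sign patterns. Assouad's lemma gives
$$\mathcal R(\delta)\ge cJb/T\ge cT^{-\nu/(\nu+2-\gamma)}.$$

**Step 3.** We prove the term in $n$. The span of $\phi_2,\dots,\phi_{2n+2}$ has dimension $2n+1$. It therefore contains an $f$ with $\|f\|=1$ and
$$f(s_i)=(\Lambda f)(s_i)=0,\qquad i=1,\dots,n.$$
Let $A_\pm=\pm u(f\phi_1^\top+\phi_1f^\top)$ with $u=c_1n^{-\alpha}$. These kernels are symmetric, and they are admissible for small $c_1$.

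Under $A_\pm$, put $x_t=\langle\phi_1,X_t\rangle$ and $x_t'=\pm\langle f,X_t\rangle$. Then
$$x_t=ux_{t-1}'+\langle\phi_1,\epsilon_t\rangle,\qquad x_t'=ux_{t-1}\pm\langle f,\epsilon_t\rangle,\qquad X_t(s_i)=ux_{t-1}'\phi_1(s_i)+\epsilon_t(s_i).$$
The Gaussian variable $\langle f,\epsilon_t\rangle$ is uncorrelated with $\langle\phi_1,\epsilon_t\rangle$ and with every $\epsilon_t(s_i)$. Changing its sign therefore leaves their joint law unchanged, so the measurements have the same law under $A_+$ and $A_-$. Hence
$$\mathcal R(\delta)\ge\|A_+-A_-\|^2/4=2u^2.$$

**Step 4.** We prove the term in $\delta$. Let $J$ be the smallest positive integer with $T\lambda_J\le J^{2\alpha+1}$. Then $J^{-2\alpha}\ge c\,\iota_T$.

Take $A_{1k}=\pm u$ for $J<k\le2J$ and set all other entries to zero, where
$$Ju^2=c_1^2\min\{\delta^2,J^{-2\alpha}\}.$$
This kernel has rank one, so $\|A\|_{\mathcal H,q}\le CJ^\alpha u\sqrt J\le Cc_1$. Moreover, $\|A-A^\top\|=u\sqrt{2J}\le\delta$, and $A$ and $\bar A$ have operator norm at most $c_1$.

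For neighboring sign patterns, (19) is at most $CTu^2\lambda_J/\lambda_1\le Cc_1^2$. For small $c_1$, Assouad's lemma gives
$$\mathcal R(\delta)\ge cJu^2\ge c\min\{\delta^2,\iota_T\}.\qquad∎$$

## E Proof of Proposition 1

**Step 1.** Let
$$\widehat\Sigma_\omega=\frac1T\sum_tX_{t-1}X_{t-1}^\top+\omega I,\qquad E=\frac1T\sum_t\epsilon_tX_{t-1}^\top,\qquad F=E+E^\top-2\omega A.$$
The first order condition for $\check A$ reads
$$(\check A-A)\widehat\Sigma_\omega+\widehat\Sigma_\omega(\check A-A)=F.$$
In an eigenbasis of $\widehat\Sigma_\omega$, with eigenvalues $c_j$, the entries of $\check A-A$ are $F_{jk}/(c_j+c_k)$. Since $c_j+c_k\ge2(c_jc_k)^{1/2}$, on the event $\widehat\Sigma_\omega\succeq\Sigma_\omega/2$ we have
$$\|\check A-A\|\le\tfrac12\|\widehat\Sigma_\omega^{-1/2}F\widehat\Sigma_\omega^{-1/2}\|\le2\zeta+2\omega\|\Sigma_\omega^{-1/2}A\Sigma_\omega^{-1/2}\|,$$
where $\zeta=\|\Sigma_\omega^{-1/2}E\Sigma_\omega^{-1/2}\|$.

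The covariance of $\epsilon_t$ is at most $\Sigma$, so $\mathbb E\zeta^2\le\mathcal N^2/T$. The symmetry of $A$ and the inequality $2xy\le x^2+y^2$, used in an eigenbasis of $\Sigma$, give $\|\Sigma_\omega^{-1/2}A\Sigma_\omega^{-1/2}\|\le\|A\Sigma_\omega^{-1}\|$.

**Step 2.** It remains to bound the probability of the event. As a sum of independent terms, $X_0$ satisfies the fourth moment condition with constant $\kappa'=\max\{\kappa,3\}$. Hence $\mathbb E\|BX_0\|^4\le\kappa'(\mathbb E\|BX_0\|^2)^2$ for every bounded $B$.

Put
$$S_t=\Sigma_\omega^{-1/2}(X_tX_t^\top-\Sigma)\Sigma_\omega^{-1/2},\qquad g_h=\Sigma_\omega^{-1/2}A^hX_0.$$
Then $\mathbb E(S_h\mid X_0)=g_hg_h^\top-\mathbb Eg_hg_h^\top$. By Cauchy–Schwarz,
$$|\mathbb E\langle S_0,S_h\rangle|\le\kappa'\mathcal N\,\mathbb E\|g_h\|^2\le\kappa'\mathcal N\min\{\mathcal N,\ a^{2h}\,\mathrm{tr}\Sigma/\omega\}.$$
Summing over $h$ and using $\mathcal N\ge1/2$, we obtain
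$$\mathbb E\Big\|\frac1T\sum_{t=0}^{T-1}S_t\Big\|^2\le C_{a,\kappa}\frac{\mathcal N^2\log(2\,\mathrm{tr}\Sigma/\omega)}T.$$
The event in Step 1 holds whenever $\|T^{-1}\sum_tS_t\|\le1/2$, so Markov's inequality completes the proof. ∎
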